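# Exact identifiability conditions for contaminated shifted asymmetric Laplace cluster-weighted models

Claude

*Autonomous unpublished manuscript*

## Abstract

The contaminated shifted asymmetric Laplace cluster-weighted model (cSALCWM) has been stated to be identifiable without restrictions. We show that this statement is false and determine what holds instead, for any number of clusters, covariates and responses. A complete invariant of the joint density is found, which remains valid when every cluster has an arbitrary unknown contamination law. For the cSALCWM it gives a necessary and sufficient condition in terms of decompositions of finite tables. We then fix all parameters except the mixing and contamination proportions and obtain a sharp threshold. If the uncontaminated terms of any $k$ clusters span at least $3k+1$ dimensions, the model is identifiable for almost all proportions. With $3k$ in place of $3k+1$ there are finitely many equivalent parameters, and below $3k$ there is a continuum. Recognizing the exceptional proportions is NP-hard. Even the uncontaminated model fails to be identifiable when the response or the covariate is univariate.

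*Keywords:* cluster-weighted models, contamination, identifiability, scale mixtures, shifted asymmetric Laplace

## 1. Introduction

A cluster-weighted model (CWM; Gershenfeld, 1997) describes each cluster by a distribution for the covariates and a regression for the responses. Contaminated CWMs also label the points of a cluster as typical points, outliers, or good or bad leverage points. These labels have a meaning only if the joint density determines the parameters.

Otto et al. (2025) built two such models for skewed data. The SALCWM uses the shifted asymmetric Laplace (SAL) distribution (Franczak et al., 2014), and the cSALCWM uses its contaminated version (cSAL; Morris et al., 2019). Their Proposition 2 states that two cSALCWMs with the same density have the same number of clusters and the same parameters up to order. The proof assumes pairwise distinct response parameters and invokes the identifiability of finite cSAL mixtures. The SALCWM is said to inherit identifiability from the generalized hyperbolic CWM of Gallaugher et al. (2022). Section 4.1 gives counterexamples to both conclusions.

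One of the difficulties is known: in a mixture of mixtures, the inner components can sometimes be regrouped (Di Zio et al., 2007). The usual remedy is a separation condition. For the contaminated Gaussian CWM, Punzo and McNicholas (2017) require any two clusters to have different regression coefficients or non-proportional response covariance matrices. Similar conditions appear in Punzo and McNicholas (2016) and Yi et al. (2026). Oh et al. (2026) allow nonparametric Gaussian scale mixtures as errors, under distinct regression coefficients and a tail ordering of the characteristic functions. For SAL mixtures of experts, Skhosana and Nguyen (2026) assume linear independence of the experts. All these conditions are only sufficient, and none concerns the cSALCWM.

When, then, is a cSALCWM identifiable? Our answer has three parts.

1. We describe exactly when two models have the same density, even under arbitrary contamination laws (Proposition 1). This yields identifiability in that larger class, under a condition weaker than the analogue of Punzo and McNicholas's (Proposition 2).
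2. For the cSALCWM we give a necessary and sufficient condition at every parameter (Proposition 3) and a sharp counting rule for almost all proportions (Proposition 4). Neither requires separation: all clusters may share their mode, regression and shapes.
3. We show that no exact criterion can be checked in polynomial time unless P = NP (Proposition 5).

Section 2 recalls the models, and Section 3 introduces the larger class and its invariant. Section 4 contains the results, ending with the SALCWM (Proposition 6). Section 5 applies them to examples, and Section 6 discusses their scope. Proofs are collected in Appendix A.

## 2. Required background

### 2.1. Shifted asymmetric Laplace distribution

Let $\Sigma$ be a positive definite $p\times p$ matrix. The law $\mathrm{SAL}_p(\mu,\Sigma,\alpha)$, with density $f_{\rm SAL}$, has characteristic function
$$
e^{it^\top\mu}\big/\left(1+\tfrac12t^\top\Sigma t-i\alpha^\top t\right).
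$$
We call $\mu$ its mode, and call the law *centred* if $\mu=0$. Multiplying a centred vector by $s>0$ turns $(\Sigma,\alpha)$ into $(s^2\Sigma,s\alpha)$. Accordingly, the *scale* of the law is $s=(\operatorname{tr}\Sigma)^{1/2}$ and its *shape* is $(\Sigma/s^2,\alpha/s)$.

For $p=1$, define the *right and left scales* $a,b>0$ by $a-b=\alpha$ and $ab=\Sigma/2$. The denominator above is $(1-iat)(1+ibt)$, so the centred density is (Kotz et al., 2001)
$$
\ell_{a,b}(w)=\frac{e^{-w/a}\mathbf 1\{w>0\}+e^{w/b}\mathbf 1\{w<0\}}{a+b}. \tag{1}
$$

### 2.2. Contaminated shifted asymmetric Laplace distribution

For $\delta\in(0,1)$ and $\eta>1$, the cSAL density is
$$
f_{\rm cSAL}(w;\mu,\Sigma,\alpha,\delta,\eta)=(1-\delta)f_{\rm SAL}(w;\mu,\Sigma,\alpha)+\delta f_{\rm SAL}(w;\mu,\eta\Sigma,\sqrt\eta\,\alpha).
$$
Its two parts, the reference and the contaminant, have one shape and scales $s$ and $s\sqrt\eta$.

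### 2.3. The cluster-weighted models

For $x\in\mathbb R^{d_X}$, $y\in\mathbb R^{d_Y}$ and $x^*=(1,x)$, the cSALCWM has density $\sum_{g=1}^G\pi_gf_g(x,y)$, where $\pi_g>0$, $\sum_g\pi_g=1$ and
$$
f_g(x,y)=f_{\rm cSAL}(x;\mu_g,\Sigma_{X|g},\alpha_{X|g},\delta_{X|g},\eta_{X|g})\,
f_{\rm cSAL}(y;\beta_g^\top x^*,\Sigma_{Y|g},\alpha_{Y|g},\delta_{Y|g},\eta_{Y|g}). \tag{2}
$$
The SALCWM has SAL factors instead. Within cluster $g$, the *covariate law* is that of $X$ and the *error law* is that of $Y-\beta_g^\top X^*$. The full parameter is denoted by $\theta$. Densities are identified when they agree almost everywhere.

## 3. Methodological proposal

### 3.1. Arbitrary contamination

In the *general model*, cluster $g$ is generated by
$$
X=\mu_g+S_XU_X,\qquad Y=\beta_g^\top X^*+S_YU_Y .
$$
Here $U_X$ and $U_Y$ are centred SAL vectors of scale one with shapes $\xi_g$ and $\zeta_g$. The pair $(S_X,S_Y)$ has an arbitrary law $H_g$ on $(0,\infty)^2$, and $U_X$, $U_Y$ and $(S_X,S_Y)$ are independent. No moment or support condition is placed on $H_g$, and $S_X$ and $S_Y$ may be dependent.

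A point mass $H_g$ gives the SALCWM. A product of two laws, each supported on exactly two points, gives the cSALCWM.

### 3.2. Signatures and tables

In dimension $p\ge2$, a *label* $\lambda$ is a shape, and $k_\lambda$ is the centred SAL density of that shape and scale one. In dimension one the labels are $+$ and $-$, with $k_\pm(w)=e^{\mp w}\mathbf 1\{\pm w>0\}$. A *node* is a pair $(\lambda,s)$ with $s>0$. It represents the density $k_{\lambda,s}(w)=s^{-p}k_\lambda(w/s)$.

Every centred SAL density is a mixture of node densities. We call the following mixing measure its *spectrum*.

- For $p\ge2$, it is the point mass at (shape, scale).
- For $p=1$, following (1), it puts mass $a/(a+b)$ at $(+,a)$ and mass $b/(a+b)$ at $(-,b)$.

Write $\sigma_{\xi,s}$ for the spectrum with shape $\xi$ and scale $s$, and put
$$
M_g=\int\sigma_{\xi_g,s}\otimes\sigma_{\zeta_g,t}\,H_g(ds,dt).
$$
The density of cluster $g$ is then $\int k_{\lambda,s}(x-\mu_g)\,k_{\lambda',t}(y-\beta_g^\top x^*)\,dM_g$.

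The *signature* of cluster $g$ is $(\mu_g,\beta_g,\xi_g,\zeta_g)$, **with $\xi_g$ omitted if $d_X=1$ and $\zeta_g$ omitted if $d_Y=1$**. The clusters with a given signature $c$ form a *class*. Its *table* is
$$
M^c=\sum_{g\text{ of signature }c}\pi_gM_g ,
$$
which is zero if $c$ does not occur.

### 3.3. The tables of a cSALCWM

For a cSALCWM, $M_g=u_g\otimes v_g$, where $u_g$ and $v_g$ are the spectra of the centred covariate law and of the error law. Both are *cSAL spectra*, that is, probability vectors of the form $(1-\delta)\sigma_{\xi,s}+\delta\sigma_{\xi,s\sqrt\eta}$. Two facts are immediate.

- **(F1)** All cSAL spectra in a given dimension have the same number of support points: two if $p\ge2$, and four if $p=1$.
- **(F2)** The support determines $(\Sigma,\alpha,\eta)$. Given the support, the spectrum is an injective affine function of $\delta$.

For (F2) with $p=1$, note that the smaller right scale and the smaller left scale belong to the reference.

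A *block* is a matrix $w\,u\otimes v$, where $w>0$ and $u,v$ are cSAL spectra in dimensions $d_X,d_Y$. The table of a class of $m$ clusters is thus a finite nonnegative matrix, given as a sum of $m$ blocks.

## 4. Identifiability

### 4.1. Three obstructions

**Splitting.** The density (2) is affine in $\delta_{Y|g}$. Any cluster can therefore be replaced by two clusters of half its weight, with proportions $\delta_{Y|g}\pm\varepsilon$. The conclusion $G=\tilde G$ in Proposition 2 of Otto et al. (2025) thus fails at every parameter, and the size of the competing model must be bounded.

**Definition.** A *competitor* of $\theta$ is a parameter $\tilde\theta$ of the same model that has $\tilde G\le G$ clusters and the same density. We call $\theta$ *identifiable* if every competitor is a relabelling of $\theta$.

No separation condition is imposed on competitors.

**Regrouping.** Take two equally weighted clusters with the same covariate law, the same $\beta$, the same error shape and $\delta_Y=1/2$. The error scales $\{1,2\},\{3,4\}$ give the same density as $\{1,3\},\{2,4\}$. This is the phenomenon of Di Zio et al. (2007), and it occurs although the response parameters are pairwise distinct.

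**Exchanging tails.** By (1),
$$
(a+b)\ell_{a,b}+(a'+b')\ell_{a',b'}=(a+b')\ell_{a,b'}+(a'+b)\ell_{a',b}. \tag{3}
$$
For example,
$$
\tfrac13\,\mathrm{SAL}_1(0,2,0)+\tfrac23\,\mathrm{SAL}_1(0,8,0)=\tfrac12\,\mathrm{SAL}_1(0,4,-1)+\tfrac12\,\mathrm{SAL}_1(0,4,1).
$$
Two symmetric clusters are therefore indistinguishable from two oppositely skewed ones. The identity survives contamination of all four laws with a common $(\delta,\eta)$, which is why univariate shapes are left out of the signature. It also shows that Condition 1 of Skhosana and Nguyen (2026), linear independence of any $2K$ distinct SAL experts, fails for $K\ge2$ on the unrestricted parameter space.

### 4.2. The general model

**Proposition 1.** *Two parameters of the general model, with any numbers of clusters, have the same density if and only if $M^c=\tilde M^c$ for every signature $c$.*

*Proof.* See Appendix A.1.

**Proposition 2.** *If the clusters of $\theta$ have pairwise distinct signatures, then $\theta$, including the laws $H_g$, is identifiable in the general model, and hence in each submodel containing it. If $d_X,d_Y\ge2$, this condition is also necessary for identifiability in the general model.*

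*Proof.* See Appendix A.2.

The separation condition of Punzo and McNicholas (2017) implies distinct signatures. Signatures also separate clusters that differ only in the covariate mode, in a multivariate covariate shape, or in the skewness of a multivariate error.

### 4.3. An exact criterion for the cSALCWM

In Sections 4.3–4.5, competitors are cSALCWMs. Within a class, a node is *private* to $u_g$ if it lies in the support of $u_g$ and of no $u_h$ with $h\ne g$. Private nodes of $v_g$ are defined likewise.

**Condition (P).** In each class, either every $u_g$ has a private node and the $v_g$ are linearly independent, or every $v_g$ has a private node and the $u_g$ are linearly independent.

A class with one cluster always meets this requirement.

**Proposition 3.** *Let $\theta$ be a cSALCWM parameter, with any $G,d_X,d_Y\ge1$.*

*(a) $\theta$ is identifiable if and only if, for each class, say of size $m$, its table has only one decomposition into at most $m$ blocks, up to order.*

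*(b) Condition (P) implies identifiability. Two parameters that satisfy (P) and have the same density are relabellings of each other, with no assumption on their numbers of clusters.*

*(c) Condition (P) is also necessary if $d_X,d_Y\ge2$ and no class has more than two clusters. It is likewise necessary if $d_Y\ge2$ and all clusters have the same covariate law, in which case it says that the signatures are distinct.*

*Proof.* See Appendix A.3.

The criterion in (a) is a finite-dimensional problem, because every block must be supported inside the table. Such sparse rank-one decompositions are studied in general by Zheng et al. (2021). Private nodes play the role of separability in nonnegative matrix factorization (Donoho and Stodden, 2003).

### 4.4. A sharp threshold for almost all proportions

Call $\omega=(\pi_g,\delta_{X|g},\delta_{Y|g})_{g\le G}$ the *proportions*, and call the remaining parameters the *frame*. Expanding (2) writes $f_g$ as a combination of four products of SAL densities, its *terms*. They describe the typical points, outliers, good leverage points and bad leverage points, and they depend only on the frame.

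For a set $I$ of clusters, let $N(I)$ be the dimension of the span of their $4|I|$ terms. Put
$$
\kappa=\min_{I\ne\emptyset}\{N(I)-3|I|\}.
$$
Taking $|I|=1$ shows that $\kappa\le1$.

**Proposition 4.** *Fix any frame, with any $G,d_X,d_Y\ge1$. For Lebesgue-almost all proportions the following hold.*

*(a) If $\kappa=1$, then $\theta$ is identifiable.*

*(b) If $\kappa=0$, then $\theta$ has finitely many competitors, each with exactly $G$ clusters.*

*(c) If $\kappa<0$, then $\theta$ has a continuum of competitors.*

*Proof.* See Appendix A.4.

The threshold in (a) cannot be lowered. Section 5 gives two frames with $\kappa=0$, one identifiable and one non-identifiable for almost all proportions.

By Lemma A.2, $N(I)$ can be computed from the spectra by linear algebra. When $d_X,d_Y\ge2$, it is simply the number of distinct terms. In that case, form the bipartite graph that joins each cluster to its four terms. The subgraph on $I$ and its terms has $|I|+N(I)$ vertices and $4|I|$ edges. Hence $\kappa=1$ exactly when the graph is a forest, and $\kappa\ge0$ exactly when each connected component has at most one cycle.

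### 4.5. The exceptional proportions

The null set excluded in Proposition 4(a) can be intricate.

**Proposition 5.** *Fix $d_X,d_Y\ge1$. It is NP-hard to decide whether a cSALCWM with rational parameters is non-identifiable. This remains true when $\kappa=1$ and all skewness parameters are zero.*

*Proof.* See Appendix A.5.

### 4.6. The SALCWM

Splitting by proportions is impossible without contamination, so $\tilde G$ need not be bounded. Call a SALCWM with pairwise distinct clusters *unique* if, up to relabelling, no other SALCWM with pairwise distinct clusters has its density. Consider two conditions.

- **(Y)** Any two clusters with the same $\beta$ and the same covariate law have error laws with a common right scale or a common left scale.
- **(X)** Any two clusters with the same $\mu$, $\beta$ and error law have covariate laws with a common right scale or a common left scale.

**Proposition 6.** *Consider a SALCWM with pairwise distinct clusters.*

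*(a) If $d_X,d_Y\ge2$, it is unique.*

*(b) If $d_Y=1$ and $d_X\ge2$, it is unique if and only if (Y) holds. If $d_X=1$ and $d_Y\ge2$, it is unique if and only if (X) holds.*

*(c) If $d_X=d_Y=1$, both (X) and (Y) are necessary, and pairwise distinct $(\mu_g,\beta_g)$ are sufficient.*

*Proof.* See Appendix A.6.

## 5. Application

### 5.1. The designs of Otto et al.

The clusters in the simulations of Otto et al. (2025) have $\beta_1\ne\beta_2$. Proposition 2 shows that they are identifiable even against arbitrary contamination laws.

Their two-cluster data analysis has $d_X=4$ and $d_Y=2$, so Proposition 3(c) applies. A cSALCWM of this size is non-identifiable exactly when its two clusters share a signature and, in addition, one of the following holds:

- they have the same covariate law;
- they have the same error law;
- they differ only in their proportions.

### 5.2. Frames at the threshold

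Let all clusters share $\mu$, $\beta$, both shapes and the covariate scales $\{1,2\}$. The dimensions are arbitrary. Distinct terms then have spectra with disjoint supports, so $N(I)$ is twice the number of error scales used by $I$.

| Frame | Error scales of the clusters | $\kappa$ | For almost all proportions |
|---|---|---|---|
| A | $\{1,2\},\{3,4\}$ | $1$ | identifiable |
| B | $\{1,2\},\{2,3\}$ | $0$ | identifiable |
| C | $\{1,2\},\{2,3\},\{4,5\},\{5,6\}$ | $0$ | finitely many equivalent parameters, at least ten up to order |
| D | $\{1,2\},\{2,3\},\{1,3\}$ | $-3$ | a continuum of equivalent parameters |

Frames A and B satisfy (P) whenever $\delta_{X|1}\ne\delta_{X|2}$. Frame D is covered by Proposition 4(c).

In frame C, the coefficients of the twelve distinct terms form a positive $2\times6$ matrix. For almost all proportions its columns are pairwise non-proportional. Among any three columns, the one of intermediate slope is a positive combination of the other two, say $c_2=r c_1+r'c_3$. Then
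$$
(c_1,c_2,c_3)=c_1\otimes(1,r,0)+c_3\otimes(0,r',1),
$$
so these three columns are produced by two clusters. Each of the ten partitions of the six columns into two triples therefore gives a different four-cluster parameter with the same density.

## 6. Discussion

The density of a cSALCWM always determines its signatures and their tables. In particular, it determines the set of regression coefficients and the total weight attached to each. Any ambiguity lies in how a table is cut into blocks. Proposition 4 measures this ambiguity for almost all proportions, and Proposition 5 shows why an exact answer for all proportions cannot be as simple.

Propositions 3–5 also hold for the contaminated Gaussian CWM, with no restriction on the dimensions in Proposition 3(c). One takes the normalized covariance matrices as shapes and labels in every dimension, and centred Gaussian densities as node densities. The only analytic input is Lemma A.1 for finitely supported measures, which is then the linear independence of distinct Gaussian densities (Yakowitz and Spragins, 1968). This sharpens Proposition 2 of Punzo and McNicholas (2017) as well.

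We have not classified the frames with $\kappa=0$ that are identifiable for almost all proportions. Rates of estimation near the non-identifiable parameters are also left open.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

**Lemma A.1.** *Let $(\mu_j,\lambda_j)$ be finitely many distinct pairs of a mode and a label in dimension $p$, and let $\nu_j$ be finite signed measures on $(0,\infty)$. If*
$$
\sum_j\int k_{\lambda_j,s}(w-\mu_j)\,\nu_j(ds)=0\quad\text{for almost all }w,
$$
*then every $\nu_j$ is zero.*

*Proof. The case $p=1$.* For each mode $m$, let $\nu_m^\pm$ be the measures with labels $\pm$, taken to be zero if absent. Define
$$
F_m(z)=\begin{cases}\int s^{-1}e^{-(z-m)/s}\,\nu_m^+(ds),&\operatorname{Re}z>m,\\[2pt]
\int s^{-1}e^{(z-m)/s}\,\nu_m^-(ds),&\operatorname{Re}z<m.\end{cases}
$$
For $r>0$ we have $s^{-1}e^{-r/s}\le1/r$. Hence $F_m$ is holomorphic off the line $\operatorname{Re}z=m$, and
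$$
|F_m(z)|\le C/|\operatorname{Re}z-m|.
$$

The lines through the modes cut the plane into strips and half-planes, each containing a real interval. By the hypothesis and the identity theorem, $\sum_mF_m=0$ on each of them. On both sides of its own line, $F_m$ therefore equals $-\sum_{m'\ne m}F_{m'}$, which is holomorphic and bounded on a thin strip around that line.

Thus $F_m$ extends to a bounded entire function that tends to zero along the real axis. By Liouville's theorem it vanishes. Integrating over $(m+r,\infty)$ and over $(-\infty,m-r)$ gives $\int e^{-r/s}\nu_m^\pm(ds)=0$ for all $r>0$. Uniqueness of the Laplace transform gives $\nu_m^\pm=0$.

*The case $p\ge2$.* Write $\lambda_j=(\Sigma_j,\alpha_j)$. For $e\ne0$, the image of $k_{\lambda_j}$ under $w\mapsto e^\top w$ is $\mathrm{SAL}_1(0,e^\top\Sigma_je,e^\top\alpha_j)$. Its right and left scales are $a_j(e)$ and $a_j(-e)$, where
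$$
a_j(e)=\tfrac12\Big(e^\top\alpha_j+\sqrt{(e^\top\alpha_j)^2+2e^\top\Sigma_je}\Big).
$$
Put $c_j(e)=a_j(e)/\{a_j(e)+a_j(-e)\}$. Both functions are positive and real analytic on $\mathbb R^p\setminus\{0\}$, which is connected because $p\ge2$.

Fix a mode, and let $J$ be the set of indices having it. Project the hypothesis along any $e$ that separates the distinct modes, and apply the case $p=1$ to the label $+$. The sum over $j\in J$ of $c_j(e)$ times the image of $\nu_j$ under $s\mapsto a_j(e)s$ is then zero. With $\hat\nu_j(\tau)=\int s^{i\tau}\nu_j(ds)$, this gives
$$
\sum_{j\in J}c_j(e)\,a_j(e)^{i\tau}\,\hat\nu_j(\tau)=0,\qquad\tau\in\mathbb R. \tag{A.1}
$$
By continuity, (A.1) holds for all $e\ne0$. (Linear systems for transforms of mixing measures are also used, for Gaussian mixtures, by Nguyen and Nguyen, 2026.)

For $j\ne l$ in $J$, the ratio $a_j/a_l$ is not constant. Indeed,
$$
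a_j(e)-a_j(-e)=e^\top\alpha_j,\qquad 2a_j(e)a_j(-e)=e^\top\Sigma_je .
$$
So $a_j=ra_l$ would give $(\Sigma_j,\alpha_j)=(r^2\Sigma_l,r\alpha_l)$, and the unit traces would force $\lambda_j=\lambda_l$.

By analyticity, the gradients $\nabla\log a_j$, $j\in J$, are therefore pairwise distinct at some point $e_0$. Choose a direction $v$ such that the numbers $\rho_j=\partial_v\log a_j(e_0)$ are pairwise distinct. For $n=0,\dots,|J|-1$,
$$
\partial_v^n(c_ja_j^z)(e_0)=c_j(e_0)\,a_j(e_0)^z\,P_{nj}(z),
$$
where $P_{nj}$ is a polynomial of degree at most $n$ whose coefficient of $z^n$ is $\rho_j^n$. The coefficient of $z^{|J|(|J|-1)/2}$ in $\det(P_{nj}(z))$ is the Vandermonde determinant of the $\rho_j$, which is nonzero.

Differentiating (A.1) now shows that $\hat\nu_j(\tau)=0$ for all $j\in J$, except at finitely many $\tau$. By continuity $\hat\nu_j\equiv0$. Fourier uniqueness in the variable $\log s$ gives $\nu_j=0$. ∎

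The passage to regressions conditions on a generic covariate value, as in Hennig (2000) and Punzo and McNicholas (2017).

**Lemma A.2.** *Let $(\mu_j,\lambda_j,\beta_j,\lambda_j')$ be finitely many distinct quadruples, and let $\nu_j$ be finite signed measures on $(0,\infty)^2$. If*
$$
\sum_j\int k_{\lambda_j,s}(x-\mu_j)\,k_{\lambda_j',t}(y-\beta_j^\top x^*)\,\nu_j(ds,dt)=0\quad\text{for almost all }(x,y),
$$
*then every $\nu_j$ is zero.*

*Proof.* For almost every $x$, three things are true. The identity holds for almost all $y$. Distinct $\beta_j$ give distinct values $\beta_j^\top x^*$. By Tonelli's theorem,
$$
\nu_j^x(B)=\int k_{\lambda_j,s}(x-\mu_j)\,\nu_j(ds\times B)
$$
defines a finite signed measure.

Fix $(\beta,\lambda')$, and let $J=\{j:(\beta_j,\lambda_j')=(\beta,\lambda')\}$. Lemma A.1 in the variable $y$ gives $\sum_{j\in J}\nu_j^x=0$ for almost all $x$. Evaluate this at a Borel set $B$. The pairs $(\mu_j,\lambda_j)$, $j\in J$, are distinct, so Lemma A.1 in the variable $x$ gives $\nu_j(\cdot\times B)=0$. Since $B$ is arbitrary, $\nu_j=0$. ∎

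To prove Proposition 1, note that a quadruple $(\mu,\lambda,\beta,\lambda')$ determines exactly one signature $c$. The difference of the two densities has the form in Lemma A.2, where the measure attached to this quadruple is the part of $M^c-\tilde M^c$ with labels $(\lambda,\lambda')$. The difference therefore vanishes if and only if all tables agree. ∎

### A.2. Proof of Proposition 2

By Proposition 1, a competitor uses all $G$ signatures of $\theta$. Since $\tilde G\le G$, it has exactly one cluster for each. After relabelling, $\pi_gM_g=\tilde\pi_g\tilde M_g$. Comparing total masses gives $\pi_g=\tilde\pi_g$, and hence $M_g=\tilde M_g$.

A multivariate shape is part of the signature. A univariate shape has $ab=1/2$, so it is determined by the mass $a/(a+b)$ that the corresponding marginal of $M_g$ gives to the label $+$. Once both shapes are known, restrict $M_g$ to one pair of labels that it charges. The result is a known positive multiple of the image of $H_g$ under a known rescaling of the coordinates. Thus $H_g=\tilde H_g$.

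For the converse, let $d_X,d_Y\ge2$ and suppose that clusters $g$ and $h$ share a signature. They merge into one cluster with weight $\pi_g+\pi_h$ and law $(\pi_gH_g+\pi_hH_h)/(\pi_g+\pi_h)$. This gives a competitor with $G-1$ clusters. ∎

### A.3. Proof of Proposition 3

*(a)* By Proposition 1 and (F2), choosing a cSALCWM with the density of $\theta$ amounts to decomposing each nonzero table of $\theta$ into blocks. The weights sum to one automatically.

If a class of size $m$ has a second decomposition into at most $m$ blocks, substituting it gives a competitor that is not a relabelling. If no class has one, then every class needs at least its original number of blocks. The bound $\tilde G\le G$ forces equality in every class, so the blocks are the original ones.

*(b)* Consider a class of size $m$. By symmetry, assume that every $u_g$ has a private node and that the $v_g$ are independent. The $u_g$ are then independent too, so the table has rank $m$ and its column space is spanned by the $u_g$.

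A decomposition $\sum_h\tilde\pi_h\tilde u_h\otimes\tilde v_h$ into at most $m$ blocks must have exactly $m$, and the $\tilde u_h$ must be a basis of that column space. Write $\tilde u_h=\sum_gc_gu_g$. Evaluation at the private nodes gives $c_g\ge0$. If $c_g$ and $c_{g'}$ were both positive with $g\ne g'$, the support of $\tilde u_h$ would contain the support of $u_g$ and a private node of $u_{g'}$. This contradicts (F1).

Hence the $\tilde u_h$ are the $u_g$ in some order. After relabelling, their independence gives $\tilde\pi_g\tilde v_g=\pi_gv_g$, and (a) applies.

Under (P), the number of clusters is the sum of the ranks of the tables. It is therefore determined by the density, which proves the second assertion.

*(c)* Suppose that (P) fails in a class of two clusters. Distinct probability vectors are independent, and by (F1) two different supports each contain a private node. So one of the following holds:

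1. $u_1,u_2$ have the same support, and so do $v_1,v_2$;
2. $u_1=u_2$;
3. $v_1=v_2$.

In the first case,
$$
\pi_1u_1\otimes v_1+\pi_2u_2\otimes v_2=u_1\otimes(\pi_1v_1+\varepsilon v_2)+(\pi_2u_2-\varepsilon u_1)\otimes v_2 .
$$
By (F2), for small $\varepsilon>0$ both summands are blocks, with weights $\pi_1+\varepsilon$ and $\pi_2-\varepsilon$. This gives infinitely many decompositions.

In the second case, with $d_Y\ge2$, the vectors $v_1$ and $v_2$ each charge two nodes with one common label. If their supports meet, transfer a small mass at a common node from $\pi_2v_2$ to $\pi_1v_1$. If the supports are disjoint, pair the four nodes differently and keep their masses. Either operation gives a different pair of blocks with the same sum. The third case is symmetric when $d_X\ge2$.

Finally, let $d_Y\ge2$ and let all covariate laws coincide. Any class with at least two clusters violates (P) and contains a pair as in the second case. Hence (P) is necessary, and it holds exactly when the signatures are distinct. ∎

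### A.4. Proof of Proposition 4

We use two published results, together with Sard's theorem.

- Finite sets of vectors $A_1,\dots,A_n$ admit linearly independent representatives $a_i\in A_i$ if and only if any $r$ of the sets together span at least $r$ dimensions, for every $r$ (Rado, 1942).
- Every semialgebraic set is a finite union of connected smooth submanifolds (Bochnak et al., 1998, Chapter 2).

Comparing tangent spaces is the classical idea behind Terracini's lemma. See Chiantini and Ottaviani (2012) and Casarotti and Mella (2023) for its use in proving generic uniqueness.

All assertions are unchanged when $\pi$ is multiplied by a positive constant. We may therefore drop the constraint $\sum_g\pi_g=1$ and let $\omega$ range over the open set $\Omega=((0,\infty)\times(0,1)^2)^G\subset\mathbb R^{3G}$.

Write $\delta_g=(\delta_{X|g},\delta_{Y|g})$, and let $\partial_X,\partial_Y$ denote the derivatives in these two coordinates. Let $W_g$ be the span of the terms of cluster $g$, and put
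$$
\Phi(\omega)=\sum_g\pi_gf_g(\delta_g),\qquad
T_g(\delta_g)=\operatorname{span}\{f_g,\partial_Xf_g,\partial_Yf_g\}\subset W_g,\qquad
T(\delta)=\sum_gT_g(\delta_g).
$$
The map $\Phi$ is polynomial with values in a finite-dimensional space. The image of $D\Phi(\omega)$ is $T(\delta)$, which does not depend on $\pi$.

**Step 1: proof of (c).** If $N(I)<3|I|$, the $3|I|$ partial derivatives belonging to $I$ are dependent. So $D\Phi$ always has rank below $3G$. Its maximal rank is attained on an open set with null complement. There, the constant rank theorem shows that the fibres of $\Phi$ have positive dimension.

**Step 2: generic ranks.** We claim that, on an open subset of $\Omega$ with null complement,
$$
\dim T(\delta)=3G\quad\text{if }\kappa\ge0, \tag{A.2}
$$
$$
W_g\not\subset T(\delta)\ \text{ for every }g\quad\text{if }\kappa=1. \tag{A.3}
$$

Let $\kappa\ge0$, and apply Rado's theorem to three copies of the set of terms of each cluster. It selects three terms from every cluster so that all $3G$ are independent.

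The terms of a cluster form a $2\times2$ array, and any three of them consist of a corner and its two neighbours. Choose $\delta_g\in\{0,1\}^2$ so that $f_g$ equals that corner. Then $\partial_Xf_g$ and $\partial_Yf_g$ are, up to sign, the differences between the corner and its neighbours. Hence $T_g(\delta_g)$ is the span of the three selected terms, and the $3G$ vectors $f_g,\partial_Xf_g,\partial_Yf_g$ are independent at this $\delta$. Some maximal minor of their coordinate matrix is therefore a nonzero polynomial in $\delta$. This proves (A.2).

If $\kappa=1$, fix $g$ and use four copies for cluster $g$ and three for each other cluster. Rado's condition still holds. The same argument shows that the $3G$ vectors, together with one fixed term of cluster $g$, are independent outside the zero set of a nonzero polynomial. This proves (A.3).

**Step 3: local sections, and proof of (b).** Let $\kappa\ge0$. The supports of the tables do not depend on $\omega$. By Proposition 1 and (F2), the frames of all possible competitors therefore belong to one finite list.

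Fix a frame in this list, with $\tilde G\le G$ clusters and corresponding objects $\tilde\Omega,\tilde\Phi,\tilde f_h,\tilde T$. The set
$$
Z=\{(\omega,\tilde\omega)\in\Omega\times\tilde\Omega:\Phi(\omega)=\tilde\Phi(\tilde\omega)\}
$$
is semialgebraic, so it is a finite union of smooth manifolds. By Sard's theorem, almost every $\omega$ is a regular value of the projection to $\Omega$ from each of these manifolds, for each frame in the list. Fix such an $\omega$ in the open set of Step 2.

Let $(\omega,\tilde\omega)\in Z$. A submersion has smooth local sections, so there is a smooth map $\psi$ near $\omega$ with
$$
\psi(\omega)=\tilde\omega,\qquad\tilde\Phi\circ\psi=\Phi .
$$
Since $D\Phi$ has rank $3G$ and $\tilde G\le G$, the chain rule shows that $\tilde G=G$, that $\psi$ is a local diffeomorphism and that $D\tilde\Phi(\tilde\omega)$ is injective. It also shows that
$$
T(\delta')=\tilde T(\tilde\delta')\quad\text{whenever }\psi(\pi',\delta')=(\tilde\pi',\tilde\delta')\text{ and }(\pi',\delta')\text{ is near }\omega. \tag{A.4}
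$$
Every point of the fibre $\tilde\Phi^{-1}(\Phi(\omega))$ is thus isolated. A discrete semialgebraic set is finite, which proves (b).

**Step 4: proof of (a).** Let $\kappa=1$, and keep $\omega$, $\tilde\omega$ and $\psi$ as in Step 3.

First, $T(\delta')=T(\delta)$ implies $\delta'=\delta$. To see this, note that $\dim W_g=4$. In the basis of terms, $T_g(\delta_g)$ is the hyperplane of $W_g$ with normal vector
$$
(\delta_{X|g},\,\delta_{X|g}-1)\otimes(\delta_{Y|g},\,\delta_{Y|g}-1),
$$
so it determines $\delta_g$. By (A.3), $T(\delta)\cap W_g=T_g(\delta_g)$. If $T(\delta')=T(\delta)$, this hyperplane contains the hyperplane $T_g(\delta_g')$. Hence $\delta'_g=\delta_g$.

Next, vary $\tilde\pi'$ near $\tilde\pi$ while keeping $\tilde\delta$ fixed. By (A.4) and the previous paragraph, the $\delta$-coordinates of $\psi^{-1}(\tilde\pi',\tilde\delta)$ do not change. Thus
$$
\sum_h\tilde\pi_h'\tilde f_h(\tilde\delta_h)\in B:=\operatorname{span}\{f_g(\delta_g):g\le G\}
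$$
for an open set of $\tilde\pi'$, and so every $\tilde f_h(\tilde\delta_h)$ lies in $B$.

This reasoning used only (A.2)–(A.4), so it applies at every $\omega'$ near $\omega$. For each $h$ we obtain
$$
\tilde f_h\big(\tilde\delta_h(\omega')\big)=\sum_gc_{hg}(\omega')\,f_g(\delta_g'), \tag{A.5}
$$
where $\tilde\delta_h(\omega')$ denotes the relevant coordinates of $\psi(\omega')$. The coefficients are smooth because the $f_g$ are independent.

Differentiate (A.5) at $\omega$ with respect to $\delta_{X|g}$ and $\delta_{Y|g}$. Modulo $B$, the right side gives $c_{hg}\partial_Xf_g$ and $c_{hg}\partial_Yf_g$. Whatever $g$ is, the left side gives vectors in the span of $\partial_X\tilde f_h$ and $\partial_Y\tilde f_h$. By (A.2), the $2G$ vectors $\partial_Xf_g,\partial_Yf_g$ are independent modulo $B$. Therefore
$$
2\,\#\{g:c_{hg}(\omega)\ne0\}\le2 .
$$
Each $\tilde f_h$ is thus a multiple of a single $f_g$, and equals it because both are probability densities.

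The $\tilde f_h$ are distinct because $D\tilde\Phi(\tilde\omega)$ is injective. They are therefore the $f_g$ in some order, and independence matches their weights. By Proposition 2 with one cluster, each density $f_g$ determines its own parameters. The competitor is a relabelling of $\theta$. ∎

### A.5. Proof of Proposition 5

We reduce from Exact Cover, which is NP-complete (Karp, 1972). The input is a list of nonempty subsets $S_1,\dots,S_m$ of $U=\{0,\dots,n-1\}$, and the question is whether some of them partition $U$. Add $S_0=U$. The answer is yes if and only if the enlarged list has an exact cover other than $\{S_0\}$.

The construction adapts Holyer's (1981) idea of gluing tori that have two edge partitions.

**The graph.** For $k=0,\dots,m$, let $\Gamma_k$ be the square grid on $\mathbb Z_{8n}\times\mathbb Z_8$. The face with lower left corner $(i,j)$ is *white* if $i+j$ is even, and *black* otherwise.

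For each $r\in S_k$, *mark* the two white faces of $\Gamma_k$ at $(8r,0)$ and $(8r+4,0)$. Give the vertical edges from $(8r+i,0)$ to $(8r+i,1)$, for $i=1,2,3,4$, the weights $2,\frac12,2,\frac12$. All other edges have weight one.

Form $\Gamma$ by identifying marked faces that have the same coordinates in different tori, together with their vertices and edges. Identified edges have equal weights, and the resulting edge keeps that weight. The graph $\Gamma$ is bipartite according to the parity of $i+j$. The weights of a 4-cycle form a $2\times2$ matrix, which has rank one exactly when the two pairs of opposite edges have equal products. By construction, a face has rank one if and only if it is unmarked.

**Every 4-cycle is a face.** Call a vertex or edge marked if it lies on a marked face. Within a torus, distinct marked faces are at distance at least three. Hence an edge with two marked ends is marked, and an unmarked vertex has at most one marked neighbour.

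A 4-cycle with only marked vertices is therefore a marked face. In any other 4-cycle, the unmarked vertices are consecutive and number at least two. They lie in a single torus, and so do their neighbours. If an edge with two marked ends remains, it belongs to a marked face of that torus. The whole cycle thus lies in one torus, where every 4-cycle is a face.

**Partitions correspond to exact covers.** Consider a partition of the edges of $\Gamma$ into unmarked faces. An unmarked edge lies in exactly two faces, one black and one unmarked white, and exactly one of them is used. The unmarked faces of a torus are connected through such edges. So each torus is either *black*, using all its black faces and no white one, or *white*, using all its unmarked white faces and no black one.

A marked edge belonging to $r$ lies in exactly one black face of each $\Gamma_k$ with $r\in S_k$, and in no other unmarked face. It is covered once if and only if exactly one of these tori is black. Partitions into unmarked faces therefore correspond bijectively to exact covers.

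**The model.** Assign distinct primes $q_v$ to the vertices, using the smallest primes. Let $\varphi_v$ be the density of $\mathrm{SAL}(0,q_vI,0)$, in dimension $d_X$ for even vertices and $d_Y$ for odd vertices. Consider the density proportional to
$$
\sum_{\text{edges }vv',\ v\text{ even}}\operatorname{weight}(vv')\,\varphi_v(x)\,\varphi_{v'}(y). \tag{A.6}
$$
Its summands have spectra with disjoint supports, so they are independent by Lemma A.2.

The four summands of a rank-one 4-cycle add up to a multiple of a density (2), with $\mu=0$, $\beta=0$, zero skewness and rational parameters. Let $\theta$ be the cSALCWM given by the partition for the cover $\{S_0\}$. It is computable in polynomial time. The graph has $4G$ edges and $N(I)=4|I|$, so $\kappa=1$.

Each block of a competitor is supported in the table of (A.6). In dimension at least two, each of its factors is consequently a mixture of two of the $\varphi_v$. The same holds in dimension one. There the right scales come from primes $q_1<q_2$ and the left scales from primes $q_3<q_4$, and $q_2/q_1=\eta=q_4/q_3$ forces $q_1=q_3$ and $q_2=q_4$.

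Every competing cluster thus occupies a 4-cycle of $\Gamma$. At most $G$ such cycles cover $4G$ edges, so they form a partition, and each has rank-one weights. They are therefore unmarked faces. Conversely, every partition into unmarked faces gives a competitor, and different partitions are not relabellings of each other. Hence $\theta$ is non-identifiable exactly when there is a second exact cover. ∎

### A.6. Proof of Proposition 6

*(a)* Each cluster is a single entry of a table, with value $\pi_g$. Distinct clusters occupy distinct entries, so Proposition 1 gives uniqueness.

*Necessity in (b) and (c).* Suppose that (Y) fails. Two clusters then share $\beta$ and the covariate law, and have errors $\ell_{a,b}$ and $\ell_{a',b'}$ with $a\ne a'$ and $b\ne b'$.

For small $\varepsilon>0$, lower their weights by $\varepsilon(a+b)$ and $\varepsilon(a'+b')$. Add clusters with the same $\beta$ and covariate law, with errors $\ell_{a,b'}$ and $\ell_{a',b}$ and weights $\varepsilon(a+b')$ and $\varepsilon(a'+b)$. Merge any duplicates. By (3) the density is unchanged, while the parameter is different. The argument for (X) is the same.

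*Sufficiency in (b).* Let $d_Y=1$ and $d_X\ge2$, and assume (Y). One row of one table collects the clusters with a given $\beta$ and covariate law. Their pairs $(a_g,b_g)$ are distinct, and any two agree in a coordinate.

It follows that all of them agree in the same coordinate. For instance, if $(a,b)$ and $(a,b')$ occur with $b\ne b'$, a third pair can agree with both only through its first coordinate. Suppose that $a_g=a$ for all $g$; the other case is symmetric.

The row is supported on $(+,a)$ and the nodes $(-,b_g)$. Any cluster contributing to it in another representation must have one of the pairs $(a,b_g)$. Its weight is determined by the entry $\pi_gb_g/(a+b_g)$ at $(-,b_g)$. This proves uniqueness. For $d_X=1$ and $d_Y\ge2$, use columns instead of rows.

*Sufficiency in (c).* If the pairs $(\mu_g,\beta_g)$ are distinct, each nonzero table has one right and one left scale in each variable. Only one SAL cluster fits inside that support, and its weight is the total mass of the table. ∎
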